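# A Limit to the Theory of the Risk: The Error of Support Vector Machines Cannot Be Estimated from the Training Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campi and Garatti (2021) proved that the fraction of support vectors of a Support Vector Machine (SVM) consistently estimates its probability of violating the margin, uniformly over dimensions and non-degenerate distributions. For the probability of misclassification, their theory gives only an upper bound. We prove that no statistic of the training set estimates this second probability consistently in the same sense. For every regularization parameter and every large sample size $N$, we construct linearly separable problems in which, given the training set, it is essentially a coin toss whether the linear SVM makes no error or misses about a quarter of one class. If $M\le N$ validation points are also available, the dimension-free minimax estimation error is of order $1/\sqrt{M+1}$, however large $N$ is. For the hard-margin SVM we find the minimax order as a function of the dimension as well. The lower bound holds at every margin level below one, and it extends to logistic regression and to the hard-margin SVM with Gaussian kernel.

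**Keywords:** optimization with relaxation, risk quantification, support vector machines, minimax lower bounds, validation

## 1. Introduction

Training a classifier leaves the user with two objects:

(i) the classifier itself, which is known;

(ii) its probability of error, which depends on the unknown distribution $\mathbb P$ of the data.

Validation evaluates (ii) on observations that were withheld from (i). A long-standing goal of learning theory is to evaluate (ii) from the training set instead. We determine how far this is possible for SVM.

Let $(\mathbf u_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,N$, be drawn independently from $\mathbb P$. SVM solves the program with relaxed constraints

$$
\min_{w,\;b,\;\xi_i\ge0}\ \|w\|^2+\rho\sum_{i=1}^N\xi_i\qquad\text{subject to: }\ 1-y_i(\langle w,\mathbf u_i\rangle-b)\le\xi_i,\quad i=1,\dots,N. \tag{1}
$$

Ties are broken by minimizing $|b+1|$. The value $\rho=\infty$ denotes the hard-margin program, in which all $\xi_i$ are zero. For the solution $(w^*,b^*)$, the *margin* of $(\mathbf u,y)$ is $y(\langle w^*,\mathbf u\rangle-b^*)$, and we write

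$$
R_t=\mathbb P\{(\mathbf u,y):\ y(\langle w^*,\mathbf u\rangle-b^*)<t\}.
$$

Thus $R_1$ is the probability of constraint violation and $R_0$ is the probability of misclassification. The *complexity* $s^*$ is the number of training points with margin at most one.

### 1.1 Earlier results on which this paper builds

Extending the theory of Garatti and Campi (2022), Campi and Garatti (2021) showed that $R_1-s^*/N\to0$ in probability. The convergence is uniform over $\rho$, over the dimension, and over all distributions that give no mass to hyperplanes. (The definition of $s^*$ is modified when $w^*=0$.) This theory has since been broadened and sharpened by Campi and Garatti (2023), Garatti and Campi (2026) and Calafiore (2026).

For the quantity that matters most to the user, the theory yields only $R_0\le s^*/N+o(1)$. Carè, Campi and Garatti (2026) give two-sided bounds for criteria other than the one used in the design. When the new criterion is less demanding than the constraint, as correct classification is, their interval keeps a width of about $s^*/N$.

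Many other statistics have been proposed for $R_0$, including leave-one-out, the $\xi\alpha$ estimate of Joachims (2000) and the span rule of Vapnik and Chapelle (2000). It is natural to ask whether one of them, or one still to be found, does for $R_0$ what the complexity does for $R_1$.

### 1.2 Contributions of this paper

**(a)** We show that the answer is negative. No estimator of $R_t$ is uniformly consistent for any $t<1$. The level $t=1$ is therefore exactly the lowest at which SVM can assess itself.

**(b)** We determine the minimax estimation error up to absolute constants when validation points are also available. In high dimension, discarding the training set and counting validation errors is optimal. We also show that the interval for $R_0$ given by the complexity cannot be shortened in general by more than a constant factor.

**(c)** We carry the lower bound over to regularized logistic regression and to the Gaussian kernel.

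Section 2 states and discusses (a) and (b), and Section 3 contains (c). The construction behind these results is in the appendices.

## 2. Risk Assessment below the Margin

The lower bounds hold even for distributions that are benign by the usual standards.

**Definition 1 (distributions).** $\mathcal P_d$ is the set of distributions on $\mathbb R^d\times\{-1,1\}$ under which $\mathbf u$ has a density with bounded support and the two classes are separated by a slab of positive width. ⋆

These distributions satisfy the assumption of Campi and Garatti (2021, Section 3.3), so their two-sided result for $R_1$ applies to all of them.

**Definition 2 (estimators).** An estimator $\hat R$ is any measurable, possibly randomized, function of the $N$ training points and of $M\ge0$ further independent labeled points from $\mathbb P$. It may depend on $\rho$ and $t$, and its computational cost is unrestricted. The minimax error is

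$$
\mathcal M=\inf_{\hat R}\ \sup_{\mathbb P\in\mathcal P_d}\ \mathbb E\,|\hat R-R_t|. \qquad\star
$$

Every method that retrains the machine on subsamples or resamples is an estimator with $M=0$.

**Theorem 1 (minimax error).** *There is an absolute constant $c_0>0$ with the following property. Let $\rho\in(0,\infty]$, $t<1$, $d\ge80$, $N\ge32000$ and $0\le M\le N$, and put $\mu=\min\{1,d/N\}$. Then*

$$
\mathcal M\ \ge\ c_0\,\frac{\mu}{\sqrt{1+\mu M}}. \tag{2}
$$

*If $d\ge N$ or $\rho=\infty$, then also $\mathcal M\le3\mu/\sqrt{1+\mu M}$.* ⋆

*Proof.* See Appendix C. ∎

For $d\ge N$ and $M=0$, the error is at least $c_0$ at every sample size. For $d\le N$ and $M=0$, no estimator of the error of the hard-margin SVM beats the constant guess $\hat R=0$ by more than a constant factor in the worst case.

The next theorem describes the ambiguity behind (2).

**Theorem 2 (a coin toss).** *Let $\rho\in(0,\infty]$ and let $n'$ be an integer with $4\cdot10^5\le n'\le N/1600$. There are an integer $n\in[n'/2,n']$ and a prior on $\mathcal P_{4n}$ with the following properties. Draw $\mathbb P$ from the prior and the training set from $\mathbb P$. Almost surely, $s^*\le4n+1$ and $\mathbb P\{y=1\}=(n\ln2+10)/N$. Moreover, on an enlarged probability space there is a fair coin, independent of the training set, such that with probability at least $0.99$:*

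- *if the coin shows heads, then $R_0=0$;*
- *if it shows tails, then $R_0\ge n/(6N)$ and SVM misclassifies at least $24\%$ of the class $y=1$.* ⋆

*Proof.* See Appendix C. ∎

With $n'=\lfloor N/1600\rfloor$, both class probabilities stay bounded away from zero as $N$ grows.

**Corollary 3 (certificates).** *Suppose a closed interval computed from the training set contains $R_0$ with probability at least $1-\beta$ for every $\mathbb P\in\mathcal P_{4n}$. Under the prior of Theorem 2, it contains all of $[0,n/(6N)]$ with probability at least $0.98-2\beta$.* ⋆

*Proof.* Let $p_1$ be the probability that the interval excludes $0$, and $p_2$ the probability that it lies below $n/(6N)$. Since the coin is independent of the interval, $R_0$ is missed with probability at least $(p_1+p_2)/2-0.01$. ∎

On these problems, the upper bound of Campi and Garatti (2021) is at most $(4+o(1))n/N$ as $n\to\infty$. Hence no valid interval improves on theirs by more than a factor $24+o(1)$, whatever features of the data it uses.

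**Remark 1 (scope).** The results are worst-case statements, and the constants have not been optimized. The hard distributions depend on $N$, are very ill-conditioned, and place the misclassified points very close to the decision boundary. There is no conflict with consistency in a fixed dimension or under stability assumptions (Bousquet and Elisseeff, 2002). We do not settle whether bounded Lipschitz functions of the margin can be estimated. ⋆

### 2.1 Discussion and comparison with the literature

Gastpar et al. (2024a,b) asked which algorithms have an error that can be estimated from the training set. They observed that this is necessary for a generalization bound to be tight for all distributions. Their negative results concern learners of parities and of linear functions over finite fields, and learners with certain prescribed inductive biases. V. Feldman et al. (2026) add a rule that selects one of exponentially many coordinates.

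Other lower bounds concern particular methods of evaluation: leave-one-out (Kearns and Ron, 1999), $k$-fold cross-validation (Nachum et al., 2026) and uniform convergence (Nagarajan and Kolter, 2019). To our knowledge, Theorem 1 is the first result that excludes all estimators for SVM. The difficulty is that the algorithm is fixed and convex, so that only the distribution can be designed.

The construction has three steps.

*Hiding a coefficient.* Take a random polynomial with rapidly decreasing coefficients. Its values at $k$ points say almost nothing about its coefficient of degree $k$. Yet that coefficient governs the interpolation error at every other point. This is a real-valued form of the secret sharing scheme of Shamir (1979), close in spirit to the finite-field examples above.

*Making SVM interpolate.* The constraints in (1) are one-sided, and a sampled value that the solution failed to interpolate would reveal the secret. We therefore add a linear cost that presses the solution against exactly the sampled constraints. This requires an auxiliary vector to be held rigidly at the indicator of the sampled set.

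*Tolerating missing constraints.* That vector is held in place by negative examples. These are themselves sampled, so some are missing. Repeating each of them about $\ln N$ times would leave a mass of only $1/\ln N$ for the ambiguous points, which would not rule out consistency. Appendix A achieves rigidity with constant overhead. Its multi-scale organization follows a familiar pattern in reliable computation (Gács, 1986), and its spreading of multipliers resembles the dual witnesses of J. Feldman et al. (2007). Polytopes were encoded in SVM instances for a different purpose by Gärtner et al. (2012).

## 3. Application to Other Methods

We use the following fact here and in Appendix C.

**Lemma 4.** *Let a separable training set contain both labels. Its hard-margin solution is unique, and $w^*\ne0$. Suppose that $\mathbf u_i^k\to\mathbf u_i$, that $\limsup\|w_k\|\le\|w^*\|$, and that $(w_k,b_k)$ gives every $(\mathbf u_i^k,y_i)$ a margin of at least $1-o(1)$. Then $(w_k,b_k)\to(w^*,b^*)$. In particular, the solution is continuous in the inputs.* ⋆

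*Proof.* Strict convexity makes $w^*$ unique, and the presence of both labels makes it nonzero. If two offsets were feasible with $w^*$, their midpoint would give margins above one and $w^*$ could be shrunk. Since both labels occur, $b_k$ is bounded. Every limit point of $(w_k,b_k)$ is feasible and has optimal norm, which proves convergence. For the last claim, note that $(1+\delta)(w^*,b^*)$ stays feasible under small perturbations, for each $\delta>0$. ∎

Appendix C proves (2) as an average over a prior, with the loss counted only on an event where both labels occur. Rescaling the inputs preserves $\mathcal P_d$ and the information in the data. By bounded convergence, (2) with $t=0$ therefore holds for any method whose error converges to that of the hard-margin SVM under rescaling, on every separable training set with both labels.

### 3.1 Logistic regression

Let $\phi(m)=\ln(1+e^{-m})$. Regularized logistic regression minimizes $\|w\|^2+\rho\sum_i\phi\big(y_i(\langle w,\mathbf u_i\rangle-b)\big)$.

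**Theorem 5 (misclassification of logistic regression).** *For every $\rho\in(0,\infty)$, the bound (2) holds for the probability of misclassification of regularized logistic regression.* ⋆

*Proof.* Multiplying the inputs by $\Lambda$ amounts to replacing $\rho$ with $\rho\Lambda^2$, so we let $\rho\to\infty$ and argue as in Rosset et al. (2003). Comparison with large multiples of the hard-margin solution shows that the total loss tends to zero. Hence the smallest training margin $m$ of the minimizer $(w,b)$ tends to infinity.

Put $a=\|w\|/\|w^*\|$, so that $a\ge m$. Comparison with $a(w^*,b^*)$ gives $\phi(m)\le N\phi(a)$, whence $m\ge a-\ln(2N)$. By Lemma 4, $(w,b)/a\to(w^*,b^*)$. The errors converge because $\mathbf u$ has a density. ∎

### 3.2 SVM with Gaussian kernel

**Theorem 6 (misclassification with Gaussian kernel).** *For every $\sigma>0$, the bound (2) holds for the probability of misclassification of the hard-margin SVM with kernel $\exp(-\|\mathbf u-\mathbf u'\|^2/\sigma^2)$.* ⋆

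*Proof.* We use the linear limit of Keerthi and Lin (2003). Let $\varphi$ be the feature map and multiply the inputs by $a\to0$. Hard-margin decision values are invariant under translations and dilations of the feature space. We may thus use the features $\sigma(\varphi(a\mathbf u)-\varphi(0))/(a\sqrt2)$, whose inner products tend to $\langle\mathbf u,\mathbf u'\rangle$.

Represent the training points and one test point by the columns of the square root of their Gram matrix. These columns converge, so by Lemma 4 the decision value tends to that of the linear SVM. Bounded convergence over the test point concludes the proof. ∎

## Appendix A. Rigidity from Randomly Sampled Constraints

*Sites and checks.* Put

$$
r_1=2^{14},\quad r_{\ell+1}=r_\ell^{16},\quad q_\ell=r_\ell^{12},\quad L_0=1,\quad L_\ell=q_\ell^2L_{\ell-1}.
$$

Then $L_\ell\le r_\ell^{26}$ for $\ell\ge1$. We define blocks of *sites* recursively, each carrying a family of subsets called *checks*.

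A block of level $0$ is a single site $j$, with the check $\{j\}$. A block of level $\ell\ge1$ consists of $q_\ell^2$ blocks of level $\ell-1$, its children. They are indexed by the points $a$ of the affine plane over the field with $q_\ell$ elements, and $(a,i)$ denotes the $i$-th site of child $a$. Fix $r_\ell^3$ directions in this plane. The block carries the checks of its children and, for every line $\mathcal L$ in one of these directions and every $i$, the level-$\ell$ check $\{(a,i):a\in\mathcal L\}$.

Call $n$ *admissible* if it is the number of sites in a disjoint union of at most $q_{\ell+1}^2$ blocks of level $\ell$, for some $\ell$. For every integer $n'\ge1$, the interval $[n'/2,n']$ contains an admissible $n$. Fix an admissible $n$ and number the sites $1,\dots,n$. There are at most $n(1+\sum_\ell r_\ell^{-9})\le1.01n$ checks.

*Chords.* For an integer $i$, let

$$
\chi_i(\sigma)=(i+\tfrac12)\sigma-\tfrac12i(i+1).
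$$

For integer $\sigma$ we have $\sigma^2/2-\chi_i(\sigma)=(\sigma-i)(\sigma-i-1)/2\ge0$, with equality exactly when $i\in\{\sigma-1,\sigma\}$.

Each check owns a set of *chords* $\chi_i$. A level-$0$ check owns those with $i\in\{-1,0,1\}$, each with weight $250$. A level-$\ell$ check owns those with $|i-q_\ell/2|\le r_\ell^7+1$, each with weight $r_\ell$. The total weight of the chords is at most

$$
750n+n\sum_{\ell\ge1}r_\ell^{-9}\cdot3r_\ell^7\cdot r_\ell\le751n.
$$

Each site has weight $\ln2$.

In the *Poisson model*, every item is sampled independently with probability $1-e^{-\text{weight}}$. Let $S$ be the set of sampled sites, and put $\sigma_J=|S\cap J|$ for each check $J$. Among the sampled chords of $J$, take those with the largest value at $\sigma_J$, and let $\Theta_J$ be the convex hull of their slopes. If no chord of $J$ is sampled, let $\Theta_J=\{0\}$. Define

$$
Z=\Big\{\sum_J(\theta_J-\sigma_J)\mathbf 1_J:\ \theta_J\in\Theta_J\Big\}\subset\mathbb R^n.
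$$

**Lemma 7.** *In the Poisson model, with probability at least $1-e^{-16}$,*

$$
Z\supseteq[-\tfrac14,\tfrac14]^n. \tag{3}
$$

*Proof.* Call a check $J$ *intact* if it owns the chords $\chi_{\sigma_J-1}$ and $\chi_{\sigma_J}$ and both are sampled. In that case $\Theta_J-\sigma_J=[-\frac12,\frac12]$. In every case $|\theta_J-\sigma_J|\le2|J|$.

For a block $B$ of level $\ell$, define $Z_B\subset\mathbb R^B$ in the same way as $Z$, using the checks carried by $B$. This set is nonempty, and all its elements satisfy

$$
\|z\|_\infty\le2+2\sum_{i=1}^{\ell}r_i^{15}\le r_{\ell+1}. \tag{4}
$$

A block of level $0$ is *good* if its check is intact. A block of level $\ell\ge1$ is good if all its level-$\ell$ checks are intact and fewer than $r_\ell$ of its children are bad.

*Good blocks are rigid.* We show by induction that a good block of level $\ell$ satisfies

$$
Z_B\supseteq[-\kappa_\ell,\kappa_\ell]^B,\qquad \kappa_\ell=\tfrac12-\sum_{i=1}^\ell\frac2{r_i}\ge\tfrac14 .
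$$

This is clear for $\ell=0$. Let $\ell\ge1$ and $r=r_\ell$, and take a target $f$ with $\|f\|_\infty\le\kappa_\ell$.

For each bad child $a$, choose any $z^a\in Z_a$. By (4), the deficits $f_{(a,i)}-z^a_i$ are at most $r+1$ in modulus. Among the $r^3$ lines through $a$ in the fixed directions, choose $r^3-r$ that meet no other bad child. Divide each deficit equally among the corresponding checks. Their coefficients are at most $(r+1)/(r^3-r)\le2/r^2$ in modulus, which is allowed because these checks are intact. Give coefficient zero to all other level-$\ell$ checks.

The target is now met on the bad children. A good child lies on at most one line through each bad child, so each of its sites has received at most $2/r$ in modulus. What remains of the target on that child is bounded by $\kappa_\ell+2/r=\kappa_{\ell-1}$, and the induction hypothesis supplies it.

*Blocks are good with high probability.* Let $\epsilon_\ell$ be the probability that a block of level $\ell$ is bad. We claim that $q_{\ell+1}^2\epsilon_\ell\le e^{-16}$. For $\ell=0$ this follows from $\epsilon_0\le2e^{-250}$ and $q_1^2=2^{336}$.

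Let $\ell\ge1$ and $r=r_\ell$. For a level-$\ell$ check, $\sigma_J$ is binomial with parameters $r^{12}$ and $1/2$. By Hoeffding's inequality, the check fails to be intact with probability at most $2e^{-2r^2}+2e^{-r}\le3e^{-r}$. The children are independent, so

$$
\epsilon_\ell\le(q_\ell^2\epsilon_{\ell-1})^{r}+3L_\ell e^{-r}\le4r^{26}e^{-r}.
$$

Therefore $q_{\ell+1}^2\epsilon_\ell\le4r^{410}e^{-r}\le e^{-16}$, because $r\ge2^{14}$. A union bound over the top-level blocks gives (3). ∎

## Appendix B. A Quadratic Program that Interpolates

Let $n\ge10$ be admissible. Split the sites into $K\le n/10$ groups $G_1,\dots,G_K$ of consecutive integers, with sizes $m_c\le2n/K$. The groups are unrelated to the blocks of Appendix A.

We shall choose $\varepsilon$ small, then $\lambda$ large, then $\eta$ small. All estimates below are uniform over the hidden parameters, which range over a compact set, and over the finitely many possible sets of sampled items. The three choices are therefore deterministic.

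### B.1 The hidden polynomials

Independently for each group, draw

$$
\pi_c(X)=\sum_{i=0}^{m_c-1}\varepsilon^{4i+2\omega_{c,i}-1}\,\zeta_{c,i}\,X^i .
$$

Here the $\omega_{c,i}\in\{0,1\}$ are fair bits, the $\zeta_{c,i}$ are uniform on $[1,2]$, and all are independent. For a set $S$ of sites, put

$$
S_c=S\cap G_c,\qquad k_c=|S_c|,\qquad \Pi_c(X)=\prod_{j\in S_c}(X-j).
$$

When $k_c<m_c$, write $\omega_c=\omega_{c,k_c}$.

On polynomials $x=\sum_i x_iX^i$ of degree less than $m_c$, let $\|x\|_\lambda^2=\sum_i\lambda^ix_i^2$. Let $\hat\pi_c$ be the polynomial of least norm that agrees with $\pi_c$ on $S_c$.

**Lemma 8.** *Let $\delta>0$. If $\varepsilon$ is small enough and then $\lambda$ is large enough, the following holds for every $S$ and every group with $k_c<m_c$.*

*(i) The law of $(\pi_c|_{S_c},\omega_c)$ is within $\delta/K$ in total variation of a law under which the second component is a fair bit independent of the first.*

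*(ii) For $j\in G_c\setminus S$, let $D_j=(-1)^j\varepsilon^{-4k_c}(\pi_c-\hat\pi_c)(j)$. If $\omega_c=1$, then $|D_j|<1$ for all these $j$. If $\omega_c=0$, then $|D_j|>1$ for all of them, and $D_j>1$ for exactly $A_c$ of them. The number $A_c$ depends only on $S$, and $A_c\ge(m_c-k_c-1)/2$.*

*Proof.* Drop the index $c$. Write $\pi=Q\Pi+H$ with $\deg H<k$. The values $\pi|_S$ are a function of $H$.

The coefficients of $\pi$ of degree at least $k$ are $O(\varepsilon^{4k-1})$. Hence, for $i<k$, the $i$-th coefficient of $H$ is

$$
\varepsilon^{4i+2\omega_i-1}\big(\zeta_i+O(\varepsilon^2)\big),
$$

where the remainder depends only on the bits and on $\zeta_k,\zeta_{k+1},\dots$. Condition on these variables. Deleting the remainders shifts independent uniform variables by $O(\varepsilon^2)$, so it changes the law by $O(\varepsilon^2)$ in total variation. After the deletion, $H$ is independent of $\omega_k$. This proves (i).

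At every site, $Q(j)=\varepsilon^{4k+2\omega_k-1}(\zeta_k+O(\varepsilon^2))$. Therefore

$$
\varepsilon^{-4k}(\pi-H)(j)=\varepsilon^{2\omega_k-1}\,\Pi(j)\,\big(\zeta_k+O(\varepsilon^2)\big).
$$

For $j\notin S$ we have $|\Pi(j)|\ge1$. When $\varepsilon$ is small, the displayed quantity has modulus below $1/2$ if $\omega_k=1$. If $\omega_k=0$, it has modulus above $2$ and the sign of $\Pi(j)$. Between consecutive unsampled sites $j<j'$ lie $j'-j-1$ roots of $\Pi$. Thus the sign of $(-1)^j\Pi(j)$ alternates along the unsampled sites, which gives the count in (ii).

It remains to show that $\hat\pi\to H$ as $\lambda\to\infty$. For $k=0$ both vanish. Otherwise $\|\hat\pi\|_\lambda^2\le\|H\|_\lambda^2=O(\lambda^{k-1})$, so the coefficients of $\hat\pi$ of degree at least $k$ tend to zero. The interpolation conditions then force its other coefficients to converge to those of $H$. ∎

We set $A_c=0$ when $k_c=m_c$.

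### B.2 The program

The variable $z=(p,h,x,\gamma)$ consists of a vector $p\in\mathbb R^n$, a number $h_J$ for each check, and, for each group, a polynomial $x_c$ of degree less than $m_c$ and a number $\gamma_c$. Its dimension is at most $3.11n\le4n-1$.

Write $p(J)=\sum_{j\in J}p_j$ and $\nu=1/(2\sum_J|J|)$. The cost is

$$
F(z)=\frac{\|p\|^2}2+\nu\sum_J\Big(h_J-\frac{p(J)^2}2\Big)+\frac\eta2\big(\|h\|^2+\|\gamma\|^2\big)+\sum_c\Big(\eta^2\sum_{j\in G_c}(-1)^jp_j\,x_c(j)+\frac{\eta^3}2\|x_c\|_\lambda^2\Big).
$$

The terms quadratic in $p$ add up to at least $\|p\|^2/4$. The mixed terms are at most $\|p\|^2/8+O(\eta^4)\sum_c\|x_c\|_\lambda^2$ in modulus. Hence $F$ is a strictly convex quadratic for small $\eta$. It does not depend on the hidden polynomials.

There are three kinds of constraints.

- A site $j\in G_c$ gives the constraint $g_j(z)\ge1$, where
$$
g_j(z)=p_j+\eta^2\Big(1-p_j+(-1)^j\big(x_c(j)-\gamma_c\pi_c(j)\big)\Big).
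$$
- A chord $\chi_i$ of a check $J$ gives $h_J\ge\chi_i(p(J))$.
- For each group and each $k=0,\dots,m_c-1$ there is a *gain constraint*, of weight $10$:
$$
\gamma_c\ge\varepsilon^{-4k}+\big(\varepsilon^{-4(k+1)}-\varepsilon^{-4k}\big)\big(p(G_c)-k\big).
$$

By convexity of $k\mapsto\varepsilon^{-4k}$, when $p(G_c)=k_c$ all the right-hand sides of the gain constraints are at most $\varepsilon^{-4k_c}$, with equality for $k=k_c$. Call a group *calibrated* if $k_c<m_c$ and its gain constraint of index $k_c$ is sampled.

**Lemma 9.** *Let $\eta$ be small enough and suppose that (3) holds. The minimizer $z^*$ of $F$ under the sampled constraints has $p=\mathbf 1_S$ and $x_c=\gamma_c\hat\pi_c$. The number $\gamma_c$ depends only on the sampled items and on $\pi_c|_{S_c}$, and it equals $\varepsilon^{-4k_c}$ in calibrated groups. For fixed $\eta$, the minimizer and a set of Lagrange multipliers are uniformly bounded.*

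*Proof.* We exhibit a point and multipliers that satisfy the Karush–Kuhn–Tucker conditions. Take $p=\mathbf 1_S$ and $x_c=\gamma_c\hat\pi_c$, so that $g_j=1$ for all $j\in S$. Let $\gamma_c$ minimize

$$
f_c(\gamma)=\eta^2\gamma\sum_{j\in S_c}(-1)^j\pi_c(j)+\tfrac12\big(\eta+\eta^3\|\hat\pi_c\|_\lambda^2\big)\gamma^2
$$

under the sampled gain constraints. The unconstrained minimizer is $O(\eta)$. Hence $\gamma_c=O(1)$, and $\gamma_c=\varepsilon^{-4k_c}$ in calibrated groups. Moreover, $\beta_c:=f_c'(\gamma_c)$ is nonnegative and $O(\eta)$. If it is positive, assign it as the multiplier of an active gain constraint.

*Stationarity in $x$ and $\gamma$.* Since $\hat\pi_c$ has least norm, there are numbers $\tau_j$ such that $\langle\hat\pi_c,x\rangle_\lambda=\sum_{j\in S_c}\tau_jx(j)$ for all $x$. Give site $j\in S_c$ the multiplier

$$
\alpha_j=1+\eta(-1)^j\gamma_c\tau_j=1+O(\eta)>0.
$$

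The derivative of $F$ with respect to $x_c$ in the direction $x$ is

$$
\eta^2\sum_{j\in S_c}(-1)^jx(j)+\eta^3\gamma_c\sum_{j\in S_c}\tau_jx(j)=\eta^2\sum_{j\in S_c}\alpha_j(-1)^jx(j),
$$

as required. Stationarity in $\gamma_c$ reads $\beta_c=\eta\gamma_c+\eta^2\sum_{j\in S_c}\alpha_j(-1)^j\pi_c(j)$. This holds because $\sum_{j\in S_c}\tau_j\pi_c(j)=\|\hat\pi_c\|_\lambda^2$.

*Stationarity in $h$.* If no chord of $J$ is sampled, take $h_J=-\nu/\eta$ and $\theta_J=0$. Otherwise let $h_J$ be the largest value at $\sigma_J$ of a sampled chord, so that $h_J=O(1)$. Distribute the total multiplier $\nu+\eta h_J>0$ among the active chords. The resulting average slope $\theta_J$ can be any element of $\Theta_J$.

*Stationarity in $p$.* The gradient $\mathbf 1_S$ of $\|p\|^2/2$ is balanced, up to $O(\eta)$, by the terms $(1-\eta^2)\alpha_j$ from the site constraints. The mixed terms and the gain constraints contribute $O(\eta)$. What remains is an equation

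$$
\sum_J\Big(\big(1+\eta h_J/\nu\big)\theta_J-\sigma_J\Big)\mathbf 1_J=f, \tag{5}
$$

where $f=O(\eta)$ does not depend on the $\theta_J$.

As the $\theta_J$ vary, the left-hand side of (5) sweeps a compact convex set within Hausdorff distance $O(\eta)$ of $Z$. By (3) and a comparison of support functions, this set contains $[-\frac18,\frac18]^n$ for small $\eta$. So (5) can be solved.

The uniform bounds follow from the explicit formulas above. ∎

In particular,

$$
g_j(z^*)=1\quad(j\in S),\qquad g_j(z^*)=\eta^2\Big(1-(-1)^j\gamma_c(\pi_c-\hat\pi_c)(j)\Big)\quad(j\in G_c\setminus S). \tag{6}
$$

In a calibrated group, the second expression is $\eta^2(1-D_j)$. In every group it is almost surely nonzero, because $\pi_c(j)$ has a conditional density given $\pi_c|_{S_c}$.

## Appendix C. Proof of Theorems 1 and 2

Throughout, $n\ge10$ is admissible, $4n\le d$ and $1600n\le N$. The number $\delta>0$ is arbitrarily small.

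### C.1 From constraints to labeled examples

Write $F(z)=\|C(z-z^\circ)\|^2+\text{constant}$, with $C$ invertible. An affine function of $z$ has the form $g(z)=g(z^\circ)+\langle a_g,C(z-z^\circ)\rangle$. For a large constant $\Gamma$, put

$$
[g]=\big(g(z^\circ)/\Gamma,\ a_g\big),\qquad w(z)=\big(\Gamma,\ C(z-z^\circ)\big),
$$

padded with zeros to vectors in $\mathbb R^d$. Then $\langle w(z),[g]\rangle=g(z)$.

Write each chord or gain constraint as $\psi(z)\ge0$, and let $\varsigma>0$ be small. Consider the following atoms. The last column gives their margins under $(w,b)=(w(z),1)$.

| Atom | $\mathbf u$ | $y$ | Mass | Margin |
|---|---|---|---|---|
| site $j$ | $[2+(1-t)(g_j-1)]$ | $1$ | $(\ln2)/N$ | $t+(1-t)g_j(z)$ |
| constraint $\psi$ | $-\varsigma[\psi]$ | $-1$ | weight$/N$ | $1+\varsigma\psi(z)$ |
| anchor | $[2]$ | $1$ | $10/N$ | $1$ |
| origin | $0$ | $-1$ | the rest | $1$ |

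The weights add up to at most $800n$, so the origin has mass at least $1/2$. The hidden polynomials enter only through the positions of the site atoms, and the atom of site $j\in G_c$ depends only on $\pi_c(j)$. Hence the *pattern*, by which we mean the list of names of the $N+M$ atoms drawn, is independent of the polynomials.

The training counts are distributed as independent Poisson counts conditioned to have total $N$. The Poisson count of the origin takes any given value with probability at most $(2\pi\lfloor N/2\rfloor)^{-1/2}$. The total equals $N$ with probability at least $1/(e\sqrt N)$. Consequently, an event concerning the other counts has at most twice its probability in the Poisson model.

Let $\mathcal E$ be the event that (3) holds and that the anchor and the origin occur in the training set. By Lemma 7,

$$
\Pr(\mathcal E^c)\le10^{-4},\qquad \Pr(k_c<m_c\text{ and group }c\text{ is not calibrated})\le10^{-4}. \tag{7}
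$$

Choose $\varsigma$ so small that, on $\mathcal E$, $\varsigma|\psi(z^*)|<1-t$ for every $\psi$, sampled or not. We claim that, for $\Gamma$ large, the hard-margin solution on $\mathcal E$ is $(w(z^*),1)$.

This pair is feasible. We need multipliers $a_i\ge0$, supported on points of margin one, such that

$$
2w(z^*)=\sum_ia_iy_i\mathbf u_i,\qquad \sum_ia_iy_i=0.
$$

Take the multipliers of Lemma 9, divided by $1-t$ for sites and by $\varsigma$ for the other constraints. The first equation then holds in every coordinate except the first. The first coordinate determines the multiplier of the anchor as $\Gamma^2+O(1)$. The second equation determines that of the origin, again as $\Gamma^2+O(1)$. Both are positive for large $\Gamma$, which proves the claim.

On $\mathcal E$, almost surely no atom has margin exactly $t$, and the mass of the atoms with margin below $t$ is

$$
\bar R=\frac{\ln2}N\,\#\{j:\ g_j(z^*)<0\}. \tag{8}
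$$

### C.2 Passing to a density and to finite $\rho$

The point with $p=\mathbf 1$, $h_J=|J|^2/2$, $\gamma_c=\varepsilon^{-4m_c}$ and $x_c=\gamma_c\pi_c$ satisfies all the constraints. Hence some pair $(w,1)$ gives every atom a margin of at least one, with $\|w\|\le W$ for a deterministic $W$.

Add to each input an independent vector, uniform in the ball of radius $\Delta\le1/(2W)$. The pair $(2w,2)$ gives margin at least one on the whole support, so the resulting distribution belongs to $\mathcal P_d$.

By Lemma 4, almost surely on $\mathcal E$, the value $R_t$ of the perturbed hard-margin problem equals $\bar R$ for all small enough $\Delta$. Fix $\Delta$ so that

$$
\Pr\big(\mathcal E\cap\{R_t\ne\bar R\}\big)\le\delta. \tag{9}
$$

Finally, multiply all inputs by a constant $\Lambda$ with $8W^2/\Lambda^2<\rho$. This leaves the hard-margin decision values unchanged. The hard-margin multipliers add up to $2\|w^*\|^2\le8W^2/\Lambda^2$, so each is smaller than $\rho$. They are therefore optimal multipliers for (1), and complementary slackness forces $\xi_i=0$ in every solution of (1). The two programs thus have the same solution.

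The random distribution obtained in this way defines our prior on $\mathcal P_d$.

### C.3 Proof of Theorem 1

*Lower bound.* Let $n'=\lfloor\min\{d/4,N/1600\}\rfloor\ge20$ and choose an admissible $n\in[n'/2,n']$. Then $\mu/6400\le n/N\le\mu$. Take

$$
K=\min\big\{\lfloor n/10\rfloor,\ 1+\lfloor Mn/N\rfloor\big\}.
$$

Since $M\le N$, we have $Mm_c/N\le40$ for every group. Call a group *live* if it is calibrated and none of its sites occurs among the validation points. Given the training set, a calibrated group is live with probability $(1-m_c\ln2/N)^M\ge e^{-40}$.

We may assume that $\hat R\in[0,1]$. Give the estimator the pattern, the perturbations, the values $\pi_c|_{S_c}$ for the live groups, and the whole polynomials of the other groups. This information determines all its data. On $\mathcal E$, by (6), (8) and Lemma 8(ii),

$$
\bar R=Y+\frac{\ln2}N\sum_{c\text{ live}}A_c(1-\omega_c),
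$$

where $Y$ is a function of the information given.

By Lemma 8(i), at a cost of $\delta$ in the expected loss, we may treat the bits $\omega_c$ of the live groups as independent fair bits, independent of this information. The conditional law of $\bar R$ is then symmetric, so its center is the best estimate. Khintchine's inequality and the Cauchy–Schwarz inequality bound the conditional loss from below by

$$
\frac{\ln2}{2\sqrt3\,N}\Big(\sum_{c\text{ live}}A_c^2\Big)^{1/2}\ \ge\ \frac{\ln2}{2N\sqrt{3K}}\sum_{c\text{ live}}A_c .
$$

Now $\sum_cA_c\ge(n-|S|-K)/2$, while $\mathbb E(n-|S|)=n(1-\ln2/N)^N\ge0.49n$. Using (7) and $A_c\le m_c$, we obtain

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{c\text{ live}}A_c\Big]\ge e^{-40}\big(0.195n-2\cdot10^{-4}n\big)\ge0.19\,e^{-40}n.
$$

Together with (9), this gives

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\,|\hat R-R_t|\big]\ \ge\ c_1\frac{n}{N\sqrt K}-2\delta
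$$

for an absolute constant $c_1>0$, where the expectation includes the prior. Since $K\le1+\mu M$ and $\delta$ is arbitrary, (2) follows.

*Upper bound.* In both cases of the theorem, $\mathbb ER_t\le2\mu$. This is trivial if $d\ge N$. If $\rho=\infty$, the program has $d+1$ variables, so among $N+1$ constraints at most $d+1$ change the solution when removed (Calafiore and Campi, 2005). Exchangeability then gives $\mathbb ER_t\le\mathbb ER_1\le(d+1)/(N+1)$.

If $\mu M\le1$, use $\hat R=0$, whose expected error is at most $2\mu$. Otherwise use the validation frequency, whose expected error is at most $\sqrt{2\mu/M}$. In either case the error is at most $3\mu/\sqrt{1+\mu M}$. ∎

### C.4 Proof of Theorem 2

Take an admissible $n\in[n'/2,n']$, and let $d=4n$, $K=1$, $M=0$ and $t=0$. The probability of the positive class is read from the table in Section C.1.

All slacks vanish, and the inputs are almost surely in general position. Hence, if $w^*\ne0$, at most $d+1$ training points have margin at most one. If $w^*=0$, all training labels are equal, and the convention of Campi and Garatti (2021) gives $s^*=0$.

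Since $n\ge2\cdot10^5$, Hoeffding's inequality and the Poisson comparison give $\Pr(|S|>0.505n)\le2e^{-10}$. Combining this with (7) and (9), with probability at least $1-3\cdot10^{-4}-\delta$ we have

$$
R_0=\frac{\ln2}N\,A_1(1-\omega_1),\qquad A_1\ge0.245\,n.
$$

If $\omega_1=1$, this is zero. If $\omega_1=0$, it is at least $n/(6N)$ and at least $0.24\,\mathbb P\{y=1\}$, and all the errors fall in the positive class.

Let $\omega_1$ be an independent fair bit when $|S|=n$. By Lemma 8(i), the joint law of the training set and $\omega_1$ is within $2\delta$ in total variation of the product of the law of the training set and a fair coin. A maximal coupling, conditional on the training set, gives an independent fair coin that equals $\omega_1$ with probability at least $1-2\delta$. Taking $\delta=10^{-3}$ concludes the proof. ∎
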